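\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\sco}{\mathrm{sc}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Slightly Robust Algorithms Can Be Made Private on Polynomial-Size Universes, with Applications to Set Cover and Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private algorithm cannot publish a useful set cover. Li, Nguyen and Vullikanti showed that a private greedy algorithm can publish a useful partial cover. We show that this possibility does not depend on the greedy algorithm, on convexity, or on a linear objective.

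Consider a search problem with arbitrary public constraints and an arbitrary low-sensitivity objective. Suppose an algorithm solves it from $s$ random records of the given dataset with exponentially high probability, even after a polynomially small fraction of those records is corrupted. We turn that algorithm, as a black box, into an $(\epsilon,\delta)$-private one that loses an arbitrarily small constant in the objective and needs $O(s\Lambda^\gamma/\epsilon)$ records. Here $\gamma>0$ is any constant, $\Lambda$ bounds the universe size, the dataset size and $1/\delta$, and $s\ge\log^2\Lambda$. The running time is polynomial in $\Lambda$.

It follows that any $\alpha$-approximation for ordinary Set Cover on a public set system, with $\alpha\le\log\Lambda$, yields an explicit private cover of any fixed fraction $\rho<1$ of the elements, with ratio arbitrarily close to $\alpha$. This needs $O(\OPT\cdot\Lambda^\gamma/\epsilon)$ elements, which is optimal up to the factor $\Lambda^\gamma$. We obtain similar results for capacitated $k$-supplier with exactly $k$ facilities and for uniform facility location, measured against an optimum that serves a slightly larger fraction of the clients.
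\end{abstract}

\section{Introduction}

The input to a covering problem often describes people, while its output is a list of sites that everyone will see. Differential privacy~\cite{DMNS} limits what such a list reveals. A dataset is a multiset over a public universe $\U$, and two datasets are neighbors if one has a single extra record.

\begin{definition}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$.
\end{definition}

Gupta et al.~\cite{GLMRT} showed that explicit private covers must be nearly trivial. Li, Nguyen and Vullikanti~\cite{LNV} avoided this by covering only a $\rho$ fraction of the $n$ elements. When the optimal full cover has size at most $\epsilon n$ divided by logarithmic factors, they use $O(\log\frac1{1-\rho})$ times as many sets. They asked whether partial coverage also allows $k$-supplier to be solved within its budget, and whether it helps for uniform facility location.

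Behind these questions is a more general one. Without privacy, the best algorithms use local search, rounding and geometry, and each would have to be redesigned to make it private. Can partial coverage make them all private at once? Averaging the outputs of several runs does not work, since an average of solutions need not be a solution. Selecting one run does not work either, since an output may encode its input. Moreover, a Set Cover algorithm only finds feasible solutions. It cannot be asked to maximize the number of covered elements.

Let $\Lambda$ be a public bound on $|\U|$, $n$ and $1/\delta$, and let $\gamma,\eta>0$ be constants. All of our algorithms take time $\Lambda^{O(1)}$, with an exponent that depends on these constants. Our contributions are the following.
\begin{itemize}
\item We give a black-box reduction for search problems with a low-sensitivity objective (Theorem~\ref{thm:main}). The given algorithm must succeed with probability $1-e^{-\eta s}$ on samples of size $s\ge\log^2\Lambda$ from the actual input, and must tolerate corruption of a $\Lambda^{-\beta}$ fraction of the sample, for a constant $\beta>0$. It may behave arbitrarily elsewhere. The private version loses $\eta$ in the objective and needs $O(s\Lambda^\gamma/\epsilon)$ records.
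\item An $\alpha$-approximation for Set Cover on a public set system, with $\alpha\le\log\Lambda$, gives an explicit private partial cover of size $(1+\eta)\alpha\,\OPT$. This holds for each fixed $\rho<1$ when $n\gtrsim\OPT\cdot\Lambda^\gamma/\epsilon$, where $\OPT$ is the size of the optimal full cover (Corollary~\ref{cor:cover}). The ratio does not depend on $\rho$.
\item Constant-factor algorithms for $k$-supplier and uniform facility location with outliers keep their ratios, the latter up to a factor $1+\eta$ (Corollary~\ref{cor:fl}). We compare with the optimum that serves $\eta n$ more clients, and need $n\gtrsim k\Lambda^\gamma/\epsilon$, where $k$ is the budget or the optimum in units of the opening cost. Under these conditions both questions of~\cite{LNV} have a positive answer, and hard capacities are allowed for $k$-supplier.
\end{itemize}

\subsection{Related Work}

Private greedy algorithms for covering appear in~\cite{GLMRT,LNV,GKKMS}. Private LP solvers find fractional covers that miss $\tilde O(\OPT^2/\epsilon)$ elements~\cite{HRRU}, recently improved to $\tilde O(\OPT^{1.5}/\epsilon)$~\cite{ENNV}. These algorithms allow exponentially large universes, which ours does not. Chen, Sridharan and Steurer~\cite{CSS} obtain efficient pure DP algorithms for several structured problems by sketching convex relaxations.

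There are several lines of work on general reductions. Oracle-efficient mechanisms~\cite{NRW,VTBSW} avoid enumerating the universe, but assume an optimizer for weighted linear objectives. Blocki et al.~\cite{BGMZ} privatize approximations of a numerical value. Robust estimators can be made private~\cite{HKMN,AUZ}, and the known efficient implementations use convex structure. Sample-and-aggregate~\cite{NRS} and its refinements~\cite{LRSS,SS,BLMS,AAS} combine numerical or vector outputs of a black box. To our knowledge, none of these yields solutions to arbitrary constraints in polynomial time from almost linearly many records.

Our proofs borrow several ideas. Updating synthetic data with a distinguishing test is from~\cite{HR,GRU}. Extracting a test from an algorithm by a hybrid argument is familiar from~\cite{Vad}. Retiring records that have had too much influence goes back to~\cite{GLMRT,FZ}. Controlling the derivative of a Markov chain by shifting its noise follows~\cite{HM}.

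\subsection{Differential Privacy Background}

We use post-processing, basic adaptive composition and the Laplace mechanism~\cite{DR}. We also use amplification by sampling~\cite{BBG}: for $\epsilon\le1$, running a $(1,\delta)$-DP mechanism after keeping each record independently with probability $\epsilon/2$ is $(\epsilon,\delta)$-DP. We work with real arithmetic and exact Gaussian samples. For a dataset or distribution $R$ and a function $f$ on $\U$, we write $R(f)$ for the mean of $f$. Sets are identified with their indicators.

\section{A Black-Box Reduction}

A \emph{score} assigns a number $\sco(y,Z)\in[0,1]$ to each solution $y$ and tuple $Z\in\U^s$, and changes by at most $1/s$ when one entry of $Z$ changes. Its dependence on $y$ is unrestricted, so a public constraint can be imposed by giving score $0$ to solutions that violate it. Let $\val(y,X)=\E\,\sco(y,Z)$, where $Z$ consists of $s$ independent draws from $X$.

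\begin{definition}
An algorithm $A$ on $\U^s$ is $(\rho,\mu,\eta)$-\emph{reliable on $X$} if the following holds with probability at least $1-e^{-\eta s}$ over an $s$-tuple $Z$ drawn from $X$ without replacement: every $Z'\in\U^s$ that differs from $Z$ in at most $\mu s$ entries has $\val(A(Z'),X)\ge\rho$.
\end{definition}

We take $A$ to be deterministic. For a randomized algorithm, fix the coins first.

\begin{theorem}\label{thm:main}
For all $\gamma,\eta\in(0,1)$ there are $\beta,C>0$ with the following property. Let $\epsilon\le1$, $\delta\ge1/\Lambda$, $|\U|\le\Lambda$ and $s\ge\log^2\Lambda$. For every $A$, score and $\rho$, there is an $(\epsilon,\delta)$-DP mechanism on datasets of size at most $\Lambda$ that uses $\Lambda^{C}$ steps and calls to $A$ and $\sco$. If $A$ is $(\rho,\Lambda^{-\beta},\eta)$-reliable on the input $X_0$ and $|X_0|\ge Cs\Lambda^\gamma/\epsilon$, then with probability at least $1-\Lambda^{-\beta}$ the output $y$ has $\val(y,X_0)\ge\rho-\eta$.
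\end{theorem}

The mechanism builds a private distribution $v$ on $\U$ and runs $A$ on a sample from $v$. Section~\ref{sec:avg} shows how to release an average of any black-box vector at a cost almost linear in its sparsity. Section~\ref{sec:test} shows that if $A$ fails on $v$, then we can find a test with a short description that separates $v$ from the data. Section~\ref{sec:syn} uses a recursion of constant depth to find a small set of points on which such tests can be released.

We may assume that $\Lambda$ is large and that $s\Lambda^\gamma\le\Lambda$, since otherwise the utility claim is vacuous. Asymptotic notation refers to $\Lambda\to\infty$ and may hide dependence on $\gamma,\eta$. Set
\[
\kappa=\frac\eta8,\quad d=\Big\lceil\frac{11}{\gamma\kappa}\Big\rceil,\quad p=\Lambda^{-\frac{\gamma}{4(d+10)}},\quad \omega=p^{1/4},\quad\zeta=p^{1/40},\quad Q=\lceil s\Lambda^{\gamma/2}\rceil,
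\]
let $\ell=\lceil\log_2\Lambda\rceil+1$, and define $\beta$ by $\Lambda^{-\beta}=p^{1/50}$.

\subsection{A Private Average of a Black Box}\label{sec:avg}

Call a tuple \emph{bad} if changing at most $\Lambda^{-\beta}s$ of its entries can produce a $Z'$ with $\val(A(Z'),X_0)<\rho$. Let $\bad(R)$ be the probability that an $s$-tuple drawn from $R$ without replacement is bad. Fix a family $\mathcal G$ of at most $2^Q$ functions $\U\to[0,1]$, to be specified in Section~\ref{sec:syn}. We say that $R\subseteq X$ is \emph{faithful} to $X$ if
\[
|R(f)-X(f)|\le10\omega\ \text{ for all } f\in\mathcal G,\qquad \bad(R)\le\Lambda e^{10\omega s}\,\bad(X).
\]

\begin{lemma}\label{lem:sample}
Let $R$ contain each record $x\in X$ independently with probability $h_x\le h$, where $\sum_xh_x\ge(1-\omega)h|X|$ and $h|X|\ge Q/p$. With probability at least $1-2/\Lambda$, the set $R$ is faithful to $X$ and $|R|\ge h|X|/2$.
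\end{lemma}
\begin{proof}
By Chernoff and union bounds, $|R|$ and all sums $\sum_{x\in R}f(x)$ are within $\omega h|X|$ of their means, except with probability $1/\Lambda$. This gives the size bound and the first condition. It also shows that $R$ has at least $((1-3\omega)h|X|)^s$ ordered $s$-tuples of distinct records. The expected number of bad ones is at most $(h|X|)^s\bad(X)$, so Markov's inequality gives the second condition.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $g$ be a randomized map from datasets to vectors in $[0,1]^J$ with at most $Q/p$ nonzero entries, where $|J|\le\Lambda^2$. There is a procedure $\textsc{Average}(X,g)$, using $\Lambda^{O(1)}$ steps and calls to $g$, that produces a vector $\tilde g$ and a hidden, samplable distribution $\nu$ on subsets of $X$, with the following properties.
\begin{itemize}
\item Let $\mathcal M$ be $(1,\delta_1)$-DP with $\delta_1\in[\Lambda^{-2},1]$, and let $R_1,\dots,R_K$ be independent draws from $\nu$, with $0\le K\le\ell^6$. Then $(\tilde g,\mathcal M(R_1),\dots,\mathcal M(R_K))$ is $(p^{1/10},O(\delta_1))$-DP.
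\item If $|X|\ge Q/p^6$, then with probability $1-O(\sqrt p)$ we have $\|\tilde g-\E_{R\sim\nu}g(R)\|_\infty\le p\ell$, and $\nu$ gives mass $1-O(\omega)$ to faithful subsets of size at least $p|X|/2$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app}. Each record has a hidden sampling weight, which decays whenever the record belongs to a small influential set. One extra record could then change the weights of many others. We add noise in the directions along which such a change could grow.

\subsection{From a Failure to a Test}\label{sec:test}

A \emph{synthetic distribution} is a distribution on $\U$ whose probabilities are multiples of $\lceil\Lambda^2\rceil^{-1}$.

\begin{lemma}\label{lem:test}
Without looking at the data, one can randomly construct a class $\mathcal F$ of at most $2^{s/p}$ functions $\U\to[0,1]$ and a polynomial-time map $D(v,R)\in\mathcal F$ with two properties. First, $f=D(v,R)$ always satisfies $R(f)\le(1-\kappa)v(f)$. Second, with probability $1-1/\Lambda$, the following holds for every synthetic $v$ and every $R$ of size at least $s/p$ obtained from $X_0$ by at most $d+1$ faithful steps, provided $\mathcal F\subseteq\mathcal G$:
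\[
v(D(v,R))<\zeta^2\quad\Longrightarrow\quad\Pr_{Z\sim v^s}[\val(A(Z),X_0)<\rho-\eta]<\zeta .
\]
\end{lemma}

The idea is to replace synthetic entries by real ones while keeping $A$ in a state of failure. Reliability says that this must get stuck, and the obstruction is the test.

\begin{proof}
Put in $\mathcal F$ the zero function and all functions
\[
z\mapsto s\big(\sco(A(Z),W^{i\to z})-\min_{z'}\sco(A(Z),W^{i\to z'})\big),
\]
where $Z,W\in\U^s$ and $W^{i\to z}$ is $W$ with entry $i$ set to $z$. Switching the $s$ draws from $X_0$ to $R$ one at a time expresses $\val(A(Z),R)-\val(A(Z),X_0)$ as an average of differences $R(f)-X_0(f)$ over these functions. So it is $o(1)$ for all $Z$.

\emph{The candidate tests.} Draw $\ell^2$ tuples from $R^s$. Say that $Z$ \emph{fails} if the mean score of $A(Z)$ on them is below $\rho-\eta/2$. By McDiarmid's inequality and a union bound over $\U^s$, except with probability $o(\zeta)$, every $Z$ with $\val(A(Z),X_0)<\rho-\eta$ fails and no $Z$ with $\val(A(Z),X_0)\ge\rho$ fails.

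Draw pools $P_1,\dots,P_s$, each of $L=\lceil\ell^2\zeta^{-6}\rceil$ independent points from $v$. Let $\varphi(z_1,\dots,z_i)$ be the probability of failure when each later entry $z_j$ is uniform in $P_j$. Let $\hat\varphi$ be its empirical estimate over one fixed random list of index vectors in $[L]^s$. A list of length $\Lambda^{O(1)}$ has error at most $\zeta/(8s)$ for all evaluation tuples, pools and prefixes at once, except with probability $1/(2\Lambda)$. Put in $\mathcal F$ all sets
\[
F_{i,t}=\{z:\hat\varphi(z_1,\dots,z_{i-1},z)\ge t\}.
\]
Given the list, each member of $\mathcal F$ is described by $O(sL\ell)\le s/p$ bits. Say that a set $F$ \emph{qualifies} if $v(F)\ge\zeta^2$ and $R(F)\le(1-\kappa)v(F)$.

\emph{One trial.} We choose points $z_i$ and records $x_i$ for $i=1,\dots,s$. Let $R_i=R\setminus\{x_1,\dots,x_{i-1}\}$. Order points by decreasing $\hat\varphi(z_1,\dots,z_{i-1},\cdot)$, and let $H_i$ consist of the first $\lfloor(1-\kappa)|R_i|\rfloor$ records of $R_i$. For a uniform $u\in[0,1]$, let $w_i$ be the point at quantile $u$ of $P_i$, and let $x_i$ be the record at quantile $u-4\zeta^2\pmod 1$ of $H_i$. Let $z_i$ be whichever of the two has the larger value of $\hat\varphi$, preferring $x_i$ in a tie. The trial succeeds if some $F_{i,t}$ along this path qualifies.

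Suppose that $\Pr_{Z\sim v^s}[\val(A(Z),X_0)<\rho-\eta]\ge\zeta$. We make three observations.

(a) Since $w_i$ is uniform in $P_i$, each step lowers $\E\varphi$ by at most $\zeta/(4s)$. So $(z_1,\dots,z_s)$ fails with probability at least $3\zeta/4-o(\zeta)$.

(b) Since $x_i$ is uniform in $H_i$, the tuple $(x_1,\dots,x_s)$ has density at most $e^{3\kappa s}$ relative to sampling from $R$ without replacement. Faithfulness and $s\ge\log^2\Lambda$ give $\bad(R)\le e^{-\eta s+o(s)}$. So this tuple is bad with probability $o(\zeta)$.

(c) Call $i$ \emph{typical} if $P_i(F_{i,t})\le v(F_{i,t})+\zeta^2$ for all $t$. For a fixed path in $\U^s$, the sets $F_{i,t}$ do not depend on $P_1,\dots,P_i$. Reveal the pools in reverse order. By the Dvoretzky--Kiefer--Wolfowitz inequality, each $i$ is atypical with conditional probability at most $2e^{-2L\zeta^4}$. Hence the probability that some path has at least $\zeta^2s$ atypical positions is at most $(4|\U|)^se^{-2s\ell^2}=o(\zeta)$.

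If $i$ is typical and no $F_{i,t}$ qualifies, then every $F=F_{i,t}$ satisfies
\[
P_i(F)\le\min\Big\{1,\frac{R(F)}{1-\kappa}+2\zeta^2\Big\}\le H_i(F)+4\zeta^2,
\]
where we used $R_i(F)\ge R(F)-p$. In that case $z_i=x_i$ whenever $u\ge4\zeta^2$. By Markov's inequality, $u<4\zeta^2$ occurs more than $16\zeta s$ times with probability at most $\zeta/4$.

A failing tuple within distance $17\zeta s\le\Lambda^{-\beta}s$ of $(x_1,\dots,x_s)$ makes the latter bad. So (a)--(c) imply that the trial succeeds with probability at least $\zeta/3$.

The map $D$ runs $\Lambda^{O(1)}$ trials and returns a qualifying set, or zero if it finds none or if $|R|<s/p$. There are only $2^{\Lambda^{O(1)}}$ pairs $(v,R)$. With enough trials, one fixed random string therefore serves them all, except with probability $1/(2\Lambda)$.
\end{proof}

\subsection{Synthetic Data via Recursion}\label{sec:syn}

A test is not sparse on all of $\U$, so we can release it only on a sample of $\U$. We need a reference distribution from which to draw that sample. A \emph{code} is a function $\lambda:\U\to\{0,\dots,\ell\}$ with $\sum_z2^{-\lambda(z)}\le1$. We regard $2^{-\lambda}$ as a reference distribution and $X(\lambda)\ge0$ as its cost. Each level of the recursion either finishes or lowers this cost by a constant fraction of $\ell$.

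Algorithm~\ref{alg} returns a public output, which is a synthetic distribution or $\bot$, and a hidden code. The code is the constant $\ell$ unless the last line is reached. The base case $\textsc{Synth}_0$ returns $\bot$ and this constant code. Let $\theta=(\ell+1)^{-2}$ and fix $z_0\in\U$.

\begin{algorithm}
\caption{$\textsc{Synth}_j(X)$}\label{alg}
\begin{algorithmic}[1]
\STATE Put each $(z,i)\in\U\times\{0,\dots,\ell\}$ in $J$ independently with probability $\min\{1,Q2^{-i}\}$.
\STATE Let $g(R)$ be the indicator of $\{(z,i)\in J:\lambda(z)=i\}$, where $\lambda$ is the code of $\textsc{Synth}_{j-1}(R)$. Use zero instead if this set has more than $2Q$ pairs.
\STATE $(\tilde g,\nu)\leftarrow\textsc{Average}(X,g)$.
\STATE Run $\textsc{Synth}_{j-1}$ on $K=\ell^6$ draws from $\nu$, obtaining codes $\lambda_1,\dots,\lambda_K$. If some run returns a distribution, \textbf{return} the first one.
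\STATE $I\leftarrow\{(z,i)\in J:\tilde g(z,i)\ge\theta/2\}\cup\{(z_0,0)\}$. If $|I|>Q/p$, \textbf{return} $\bot$.
\STATE $W(z,i)\leftarrow\max\{2^{-i},1/Q\}$ on $I$, and $V\leftarrow0$.
\FOR{$t=1,2,\dots$ while $V<(\gamma/\kappa)\ln\Lambda$}
\STATE Normalize $W$, project it to $\U$, and round it within its support to a synthetic distribution $v_t$.
\STATE $(\tilde f_t,\nu_t)\leftarrow\textsc{Average}(X,\,R\mapsto D(v_t,R)$ restricted to the points of $I)$. Clip $\tilde f_t$ to $[0,1]$.
\STATE If $v_t(\tilde f_t)<\zeta^2/2$, \textbf{return} $v_t$.
\STATE $V\leftarrow V+v_t(\tilde f_t)$ and $W(z,i)\leftarrow W(z,i)e^{-\kappa\tilde f_t(z)/4}$.
\STATE (Hidden.) Let $f_t$ be the mean of $D(v_t,R)$ over $\lceil\ell^3\zeta^{-4}\rceil$ draws $R\sim\nu_t$.
\ENDFOR
\STATE \textbf{return} $\bot$ and the hidden code~\eqref{eq:code}.
\end{algorithmic}
\end{algorithm}

To define the final code, let $\Omega$ be the set of pairs $(z,i)$ such that $\lambda_k(z)=i$ for at least $\theta K$ indices $k$. Put
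\begin{equation}\label{eq:code}
\begin{gathered}
e(z)=\exp\Big(-\frac\kappa4\sum_tf_t(z)\Big),\qquad w(z)=e(z)\sum_{i:(z,i)\in\Omega}2^{-i},\qquad M=\sum_zw(z),\\
\lambda(z)=\min\big\{\ell,\ \lceil\log_2(M/w(z))\rceil+1\big\}.
\end{gathered}
\end{equation}
Let $\bar\lambda$ be the mean of the $\lambda_k$. By Markov's inequality, at least a $1/(\ell+1)$ fraction of the values $\lambda_k(z)$ are at most $\bar\lambda(z)+1$. So $(z,i)\in\Omega$ for some $i\le\bar\lambda(z)+1$. Thus $\lambda$ is a well-defined code, and
\begin{equation}\label{eq:cost}
X(\lambda)\le X(\bar\lambda)+3+\frac1{\ln2}\Big(\ln M+\frac\kappa4\sum_tX(f_t)\Big).
\end{equation}

The loop has $O(\ell/\zeta^2)$ rounds. A level-$j$ code is therefore determined by its \emph{ingredients}: $K$ codes of level $j-1$ and $O(\ell^4\zeta^{-6})$ members of $\mathcal F$. By induction there are at most $2^{s/p^2}$ choices of ingredients at each level $j\le d$. We take $\mathcal G$ to consist of $\mathcal F$ and all these codes divided by $\ell$. This family does not depend on the data.

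\begin{lemma}\label{lem:syn}
For $j\le d$, the public output of $\textsc{Synth}_j$ is $(1,\Lambda^{-2}p^{-j})$-DP. If $|X|\ge Qp^{-6}(2/p)^j$, then except with probability $\ell^{O(1)}\omega$ one of the following holds.
\begin{enumerate}
\item It returns $v$ such that $v(D(v,R))<\zeta^2$ for some $R$ of size at least $s/p$ obtained from $X$ by at most $j$ faithful steps.
\item It returns $\bot$ and a code with $X(\lambda)\le(1-j\gamma\kappa/10)\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. The public output is a function of $J$, the released vectors, and the public outputs in line 4. Each black box depends only on earlier public values. So privacy follows by composing Lemma~\ref{lem:avg} $O(\ell p^{-1/20})$ times.

For utility, we first record two properties of $J$.
\begin{itemize}
\item For every level-$(j-1)$ code, at most $2Q$ pairs $(z,\lambda(z))$ lie in $J$. The expected number is at most $Q$, so a given code violates this with probability at most $e^{-Q/3}$.
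\item For every choice of ingredients, $M\le2\hat M+\Lambda^{-\gamma/4}$, where
\[
\hat M=\sum_{(z,i)\in\Omega\cap J}\max\{2^{-i},1/Q\}\,e(z).
\]
Indeed $\E\hat M=M$, and each random term is at most $1/Q$. So a given choice violates this with probability at most $\exp(-Q\Lambda^{-\gamma/4}/8)$.
\end{itemize}
Both bounds survive a union bound over $2^{s/p^2}$ choices. Assume these properties, the utility conclusions of Lemma~\ref{lem:avg}, and that all draws in line 4 are faithful, large enough, and satisfy the induction hypothesis. By Hoeffding's inequality we may also assume that the frequency of each pair of $J$ among $\lambda_1,\dots,\lambda_K$ is within $\theta/4$ of $\E_\nu g$, and that each $f_t$ is uniformly within $o(\zeta^2)$ of $\E_{\nu_t}D(v_t,R)$. All this fails with probability $\ell^{O(1)}\omega$.

If line 4 returns, then the first alternative holds. Otherwise
\[
X(\bar\lambda)\le(1-(j-1)\gamma\kappa/10)\ell+1.
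\]
Also $\Omega\cap J\subseteq I$, and $\E_\nu g\ge\theta/4$ on $I\setminus\{(z_0,0)\}$. It follows that $|I|\le1+8Q/\theta$ and that the initial total weight is at most $1+12/\theta$. In particular, line 5 does not return.

If line 10 returns, then $\E_{R\sim\nu_t}v_t(D(v_t,R))\le0.6\zeta^2$. So $v_t(D(v_t,R))<\zeta^2$ with probability at least $0.4$ over $R$. Some such $R$ is faithful and large, and the first alternative holds.

Suppose now that the loop completes. Every round has $v_t(\tilde f_t)\ge\zeta^2/2$, while all errors from noise, rounding, sampling and faithfulness are $o(\zeta^2)$. The first property of $D$ therefore gives
\[
\sum_tX(f_t)\le(1-\kappa+o(1))V.
\]
Since $e^{-x}\le1-(1-\kappa/4)x$ on $[0,\kappa/4]$, the loop multiplies the total weight by at most $\exp(-\frac\kappa4(1-\frac\kappa4-o(1))V)$. The final total weight is at least $e^{-o(V)}\hat M$, the initial total weight is $e^{o(V)}$, and $\frac\kappa4V=\frac\gamma4\ln\Lambda+O(1)$. Hence
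\[
\ln M\le-\tfrac\kappa4\big(1-\tfrac\kappa4-o(1)\big)V.
\]
Substituting in~\eqref{eq:cost} gives $X(\lambda)\le X(\bar\lambda)-(3\gamma\kappa/16-o(1))\ell$, which implies the second alternative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Construct $D$. Keep each record of $X_0$ with probability $\epsilon/2$, and run $\textsc{Synth}_d$ on the result $X$. If it returns $v$, output $A(Z)$ for $Z\sim v^s$. Otherwise output $\bot$. Privacy follows from Lemma~\ref{lem:syn}, amplification and post-processing. The recursion has constant depth and polynomial branching.

By Lemma~\ref{lem:sample}, with high probability $X$ is faithful to $X_0$ and $|X|\ge s\Lambda^\gamma\ge Qp^{-6}(2/p)^d$. For $j=d$, the second alternative of Lemma~\ref{lem:syn} would make $X(\lambda)$ negative. So the first holds, and Lemma~\ref{lem:test} applies. The total failure probability is $\zeta+\ell^{O(1)}\omega\le\Lambda^{-\beta}$.
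\end{proof}

\section{Applications to Set Cover and Facility Location}

In this section $\gamma,\eta,\rho\in(0,1)$ are constants, $n=|X|$, and $\Lambda$ also bounds the number $m$ of sets or locations. Every mechanism is $(\epsilon,\delta)$-DP, runs in time $\Lambda^{O(1)}$, and succeeds with probability $1-o(1)$. We apply Theorem~\ref{thm:main} with $\Lambda^2$ and $\gamma/4$ in place of $\Lambda$ and $\gamma$, which absorbs logarithmic factors in $s$, $1/\epsilon$ and $1/\delta$.

We use one concentration fact. If $Z$ is drawn from $X$ without replacement, then Azuma's inequality gives
\begin{equation}\label{eq:conc}
\Pr\big[|\sco(y,Z)-\val(y,X)|>\xi+s/n\big]\le2e^{-\xi^2s/8}.
\end{equation}
The term $s/n$ accounts for repeated draws in the definition of $\val$. For constant $\xi$, this estimate holds for any $e^{o(s)}$ solutions at once with probability $1-e^{-\Omega(s)}$.

\begin{corollary}\label{cor:cover}
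Let a public system of $m$ sets cover $\U$. Suppose that Set Cover has a polynomial-time $\alpha$-approximation on every subset of $\U$, where $\alpha\le\log\Lambda$. Let $\OPT$ be the size of a smallest cover of $X$. If $n\ge C\cdot\OPT\cdot\Lambda^\gamma/\epsilon$, then one can privately output at most $(1+\eta)\alpha\,\OPT$ sets that cover $\rho n$ elements.
\end{corollary}
\begin{proof}
Let $\xi$ be a small constant. Suppose first that we know some $k\ge\OPT$, and put $s=k\ell^3$. The score of $y$ is the fraction of the tuple that it covers if $|y|\le(1+\xi)\alpha k$, and is $0$ otherwise. Let $Z'$ be a corruption of a sample $Z$. Spending one set on each corrupted entry covers $Z'$ with $k+\Lambda^{-\beta}s\le(1+\xi)k$ sets. So $A(Z')$ is within the size limit and covers a $1-o(1)$ fraction of $Z$. There are $e^{o(s)}$ families within that limit. By~\eqref{eq:conc}, $A$ is $(1-2\xi,\Lambda^{-\beta},\xi^2/10)$-reliable, and Theorem~\ref{thm:main} gives a family covering $(1-3\xi)n$ elements.

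To remove the assumption, try $k=\lceil(1+\xi)^i\rceil$ for $i=0,1,\dots,O(\ell)$. Return the first family within its size limit whose coverage, with Laplace noise, exceeds $(\rho+\xi)n$.
\end{proof}

For example, the ratio is $2+\eta$ for Vertex Cover with private edges, and $f+\eta$ when each person visits at most a constant number $f$ of public locations. It is $1+\eta$ for hitting private disks in the plane, drawn from a public list, by public points~\cite{MR}.

We next consider clients in a public metric on $m$ points. Here $n$ is public and neighbors replace one client, which changes $\epsilon$ and $\delta$ by constant factors. Let $\OPT_{\rho'}$ be the best objective value of a solution that serves at least $\rho'n$ clients, and assume $\rho+\eta\le1$.

\begin{corollary}\label{cor:fl}
Suppose that the problem in question, with outliers, has a polynomial-time $\alpha$-approximation in the given metric, for a constant $\alpha$ and all choices of capacities or opening cost. If $n\ge Ck\Lambda^\gamma/\epsilon$, then one can privately output facilities that can serve $\rho n$ clients, with the following guarantees.
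\begin{itemize}
\item For $k$-supplier, with or without hard capacities, at most $k$ facilities are opened and the radius is at most $\alpha\,\OPT_{\rho+\eta}$.
\item For facility location with uniform opening cost $c>0$, the total cost is at most $(1+\eta)\alpha\,\OPT_{\rho+\eta}$. Here $k$ denotes $\OPT_{\rho+\eta}/c$.
\end{itemize}
\end{corollary}
\begin{proof}
Fix a guess $G\ge\OPT_{\rho+\eta}$ and a small constant $\xi$. Put $s=k\ell^3$, using $\lceil G/c\rceil$ for $k$ in the second problem. View a tuple as an instance in which each entry stands for $n/s$ clients. Thus capacities are multiplied by $s/n$ and rounded down, and connection costs are multiplied by $n/s$. Let $\sco(y,Z)$ be the largest fraction of $Z$ that the facilities $y$ can serve with objective at most $\alpha G$, or $0$ if $y$ is over budget. This is a score, since a changed entry can be left unserved. Only $e^{o(s)}$ sets $y$ are within budget.

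With probability $1-e^{-\Omega(s)}$, the optimal facilities serve a $\rho+\eta-3\xi$ fraction of a sample $Z$ with objective at most $G$. For $k$-supplier, the cluster sizes deviate from their means by $O(\sqrt{ks})$ in total expectation, and rounding loses at most $k$ entries, so Azuma's inequality applies. For facility location, sort the served clients by distance and cut them into $\lceil1/\xi\rceil$ equal groups, discarding any remainder. Serve at most the expected number of sampled clients from each group, and none from the last. The scaled cost of each group is then at most the true cost of the next, and Chernoff bounds give the count.

Let $A$ run the given algorithm with the requirement of serving a $\rho+\eta-4\xi$ fraction. That requirement can be met with objective $G$ on every corruption of $Z$. By~\eqref{eq:conc}, $A$ is reliable with value $\rho+\eta-6\xi$, so Theorem~\ref{thm:main} returns $y$ with $\val(y,X)\ge\rho+\eta/2$.

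Averaging the best assignments over random tuples gives a fractional assignment of $n\cdot\val(y,X)$ clients of $X$ that respects the objective bound and the capacities. It can be made integral with the loss of at most one client, by flow integrality or by serving the closest clients first.

Finally, the number of clients that $y$ can serve within $\alpha G$ has sensitivity $1$, so the Laplace mechanism can check each guess. Use binary search over the distances in the first problem, and increasing guesses $G=c(1+\eta)^i$ in the second. Each takes $O(\ell)$ runs.
\end{proof}

Known algorithms give ratio $3$ for $k$-supplier~\cite{CKMN}, $25$ with hard capacities~\cite{CK}, and $2+\eta$ for facility location~\cite{JMMSV}. In the last two cases the score is not a sum over clients.

\subsection{Lower Bounds}

Some slack in coverage is unavoidable when the budget is exact; see the lower bounds in~\cite{LNV}. The following standard argument shows that our requirement on $n$ is optimal up to the factor $\Lambda^\gamma$.

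\begin{lemma}
Let $\alpha\ge1$, $\epsilon\le1$ and $\delta\le\epsilon/100$. There is a public set system of size $O(\alpha k)$ on which every $(\epsilon,\delta)$-DP mechanism that outputs at most $\alpha k$ sets covers fewer than $n/10$ elements in expectation, on some input with $\OPT=k$ and $n=k\lfloor1/\epsilon\rfloor$.
\end{lemma}
\begin{proof}
Take $\lceil101\alpha k\rceil$ singleton sets. Choose $k$ distinct elements at random and include $\lfloor1/\epsilon\rfloor$ copies of each. If all copies of one chosen element are removed, that element is covered with probability at most $1/100$. By group privacy, it is covered with probability at most $e/100+e\delta/\epsilon<1/10$ when they are present.
\end{proof}

The same instance in a uniform metric, with sufficiently large distances, applies to both facility location problems.

\section{Discussion}

On universes of polynomial size, a small amount of robustness suffices to make an arbitrary algorithm private with almost no extra data. For Set Cover that robustness comes for free, because a corrupted element costs only one extra set. The reduction is not meant to be practical, since the exponent of its running time grows as $\gamma$ and $\eta$ shrink. We leave the following questions open.
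\begin{itemize}
\item Can the tolerance $\Lambda^{-\beta}$ be reduced to zero while keeping an almost linear sample size? This would include solvers that break on a single inconsistent constraint.
\item Can Corollary~\ref{cor:cover} leave only about $\OPT/\epsilon$ elements uncovered, rather than a small constant fraction?
\item Does Theorem~\ref{thm:main} hold with $\delta=0$, or with a polylogarithmic factor in place of $\Lambda^\gamma$?
\end{itemize}

\appendix
\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
We first analyze an ideal procedure that uses exact expectations, and implement it in Step 5. Let $q=\lceil2\ln\Lambda\rceil$ and $a=Q/p^4\le\Lambda$. Let $r$ be a constant with $p^{r/2}\le\Lambda^{-2}$.

\medskip\noindent\textbf{Step 1: the procedure.}
For $u\in(-\infty,0]^X$, let $\nu_u$ include each record $x$ independently with probability $h_x=pe^{u_x}$. The function $F=\sqrt{p/Q}\;\E_{R\sim\nu_u}g(R)$ is multilinear in $h$, and $\sqrt{p/Q}\,g$ takes values in the Euclidean unit ball. For $S\subseteq X$ put
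\[
\phi_S=\Big(\prod_{x\in S}h_x\frac{\partial}{\partial h_x}\Big)F,\qquad a_S=ap^{-|S|/2}.
\]
Multilinearity and Parseval's identity for the product measure $\nu_u$ give
\begin{equation}\label{eq:jet}
\frac{\partial\phi_S}{\partial u_x}=\phi_{S\cup\{x\}},\qquad\sum_{|S|=j}\|\phi_S\|^2\le(2p)^j.
\end{equation}
Define a vector $b(u)$, and a matrix $\sigma(u)$ with one block of columns for each $|S|<r$, by
\[
b_x=\frac12\sum_{S\ni x,\ |S|\le r}a_S\|\phi_S\|^2,\qquad
\sigma_{x,S}=\mathbf 1[x\notin S]\sqrt{a_S/\omega}\;\phi_{S\cup\{x\}}^\top .
\]
By~\eqref{eq:jet}, $\|b\|_1\le a$ and $\|\sigma\|_F^2\le a$. Let $T$ be a large enough power of $\Lambda$, and let $\tau=1/T$. Starting from $u_0=0$, run
\[
u_{t+1}=\min\big\{0,\ u_t-\tau b(u_t)+\sqrt\tau\,\sigma(u_t)\xi_t+\sqrt\tau\,\xi_t'/\Lambda\big\},
\]
where $\xi_t,\xi'_t$ are independent standard Gaussian vectors and the minimum is coordinatewise. Let $\nu=\tau\sum_{t<T}\nu_{u_t}$, and let $\tilde g$ be $\E_\nu g$ plus independent $N(0,p^2)$ noise in each coordinate.

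\medskip\noindent\textbf{Step 2: utility.}
The bound on $\tilde g$ is a Gaussian tail bound. Consider $\Psi(u)=\sum_x(\sqrt{1+u_x^2}-1)$. Its partial derivatives have absolute value at most $1$, its Hessian is at most the identity, and truncation does not increase it. Hence $\E\Psi(u_t)\le2a$.

For $u\le0$ we have $(1-e^u)^2\le3(\sqrt{1+u^2}-1)$. So the lost fraction $|X|^{-1}\sum_x(1-e^{u_{t,x}})$ has expectation at most $\sqrt{6a/|X|}\le3p$. With probability $1-3\sqrt p$ its average over $t$ is at most $\sqrt p$, and then it exceeds $\omega$ for at most an $\omega$ fraction of the times $t$. Lemma~\ref{lem:sample} applies at all other times.

\medskip\noindent\textbf{Step 3: an energy inequality.}
Fix a record $x^*$, and start the chain with $u_{0,x^*}=\vartheta<0$ and all other coordinates zero. We differentiate the trajectory in $\vartheta$ while also shifting each $\xi_t$ in the direction
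\[
c_t=-\omega\sqrt\tau\,\sigma(u_t)^\top\Delta_t,
\]
where $\Delta_t$ is the resulting derivative of $u_t$. Thus $\Delta_0$ is the unit vector at $x^*$ and, almost surely,
\[
\Delta_{t+1}=\Pi_t\big(\Delta_t+\tau B\Delta_t+\sqrt\tau\,G\xi_t\big),\qquad B=-\nabla b-\omega\sigma\sigma^\top,\quad G=\partial_{\Delta_t}\sigma.
\]
Here $\Pi_t$ zeroes the truncated coordinates. Note that $c_t$ depends only on earlier noise.

Drop the index $t$. By~\eqref{eq:jet}, $\partial_\Delta\phi_S=\psi_S+\chi_S$, where
\[
\psi_S=\Big(\sum_{x\in S}\Delta_x\Big)\phi_S,\qquad\chi_S=\sum_{x\notin S}\Delta_x\phi_{S\cup\{x\}}.
\]
Let $\mathcal E=\sum_{|S|\le r}a_S(\|\psi_S\|^2+\|\chi_S\|^2)$. The definitions give
\begin{align*}
2\langle\Delta,\partial_\Delta b\rangle&=2\sum_{|S|\le r}a_S\langle\psi_S,\psi_S+\chi_S\rangle\ge\sum_{|S|\le r}a_S\big(\|\psi_S\|^2-\|\chi_S\|^2\big),\\
\omega\|\sigma^\top\Delta\|^2&=\sum_{|S|<r}a_S\|\chi_S\|^2,\\
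\|G\|_F^2&=\omega\sum_{|S|\le r}|S|\,a_S\|\psi_S+\chi_S\|^2\le2r\omega\,\mathcal E .
\end{align*}
By Cauchy--Schwarz and~\eqref{eq:jet},
\[
2\sum_{|S|=r}a_S\|\chi_S\|^2\le2ap^{-r/2}(r+1)(2p)^{r+1}\|\Delta\|^2\le\|\Delta\|^2/q.
\]
Therefore $2\langle\Delta,B\Delta\rangle\le-\mathcal E+\|\Delta\|^2/q$. Since $qr\omega=o(1)$, we obtain
\begin{equation}\label{eq:energy}
2\langle\Delta,B\Delta\rangle+(2q-1)\|G\|_F^2+\mathcal E/2\le\|\Delta\|^2/q.
\end{equation}

Put $Y_t=\|\Delta_t\|^2+\frac\tau2\sum_{i<t}\mathcal E_i$. If $Y_t=0$ then $Y_{t+1}=0$. Otherwise $Y_{t+1}\le Y_t(1+z)$, where
\[
z=\big(\|\Delta+\tau B\Delta+\sqrt\tau\,G\xi\|^2-\|\Delta\|^2+\tau\mathcal E/2\big)/Y_t.
\]
The quantities $\|B\|$, $\|G\|_F^2/Y_t$ and $\mathcal E/Y_t$ are bounded by a power of $\Lambda$ that does not depend on $T$. Expand $(1+z)^q$ to second order, with remainder at most $q^3|z|^3(1+|z|)^q$. Using $\|G^\top\Delta\|^2\le Y_t\|G\|_F^2$, its conditional expectation is at most
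\[
1+\frac{q\tau}{Y_t}\Big(2\langle\Delta,B\Delta\rangle+(2q-1)\|G\|_F^2+\frac{\mathcal E}2\Big)+\tau^{3/2}\Lambda^{O(1)}.
\]
By~\eqref{eq:energy} this is at most $1+2\tau$ when $T$ is large enough. So $\E Y_t^q\le e^2$ for all $t\le T$. We also have
\begin{equation}\label{eq:bounds}
\sum_t\|c_t\|^2\le2\omega Y_T,\qquad
\|\partial_\Delta\E_\nu g\|^2\le\frac Qp\,\tau\sum_t\|\chi_{\emptyset,t}\|^2\le2p^3Y_T.
\end{equation}

\medskip\noindent\textbf{Step 4: the derivative of an output probability.}
For random variables $\Gamma\in[\delta_1,2]$ and $W$, H\"older's inequality and $\delta_1^{-1/q}\le e$ give
\begin{equation}\label{eq:holder}
|\E[\Gamma W]|\le2e\,\E[\Gamma]\,\|W\|_{L^q}.
\end{equation}
Condition on the times $t_1,\dots,t_K$ used to draw $R_1,\dots,R_K$. These are independent of the chain. Fix an output event, and let $H$ be $\delta_1$ plus its probability given the trajectory. Let $P(\vartheta)=\E H$.

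As a function of $\vartheta$ and the noise, $H$ is locally Lipschitz with polynomially growing derivatives. Gaussian integration by parts gives $\E\langle\nabla_{\xi_t}H,c_t\rangle=\E[H\langle\xi_t,c_t\rangle]$. Hence
\begin{equation}\label{eq:ibp}
P'(\vartheta)=\E[\partial_\Delta H]-\E\Big[H\sum_t\langle\xi_t,c_t\rangle\Big].
\end{equation}
By the Burkholder--Davis--Gundy inequality and~\eqref{eq:bounds}, the sum has $L^q$ norm $O(q\sqrt\omega)$.

The trajectory affects $H$ through the mean of $\tilde g$ and through the laws of the $R_k$. Differentiating the Gaussian density and applying~\eqref{eq:holder} and~\eqref{eq:bounds}, the mean contributes $O(H\sqrt{qpY_T})$ to $\partial_\Delta H$.

For the law of $R_k$, let $\Gamma(R)$ be $\delta_1$ plus the probability of the event given the trajectory and $R_k=R$. Privacy of $\mathcal M$ gives $\Gamma(R')\le e\,\Gamma(R)$ for neighbors $R,R'$. The partial derivatives of $H$ in the log-weights of this draw are
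\[
\pi_x=h_x\,\E[\Gamma(R\cup\{x\})-\Gamma(R\setminus\{x\})]=\E\Big[\Gamma(R)\,\frac{\mathbf 1[x\in R]-h_x}{1-h_x}\Big].
\]
The first expression shows that $\|\pi\|_\infty=O(pH)$. Multiply the second by $\pi_x$, sum over $x$, and apply~\eqref{eq:holder} and Bernstein's moment bound. This gives
\[
\|\pi\|_2^2\le O(H)\big(\sqrt{qp}\,\|\pi\|_2+q\|\pi\|_\infty\big),
\]
so $\|\pi\|_2=O(\sqrt{qp}\,H)$. Each draw therefore contributes $O(H\sqrt{qpY_{t_k}})$.

Applying~\eqref{eq:holder} to~\eqref{eq:ibp} now gives
\[
|P'(\vartheta)|\le O\big(q\sqrt\omega+(K+1)\sqrt{qp}\big)P(\vartheta)\le p^{1/9}P(\vartheta).
\]
So for any constant $C'$, the ratio of $P(0)$ to $P(-C'\ln\Lambda)$ lies between $e^{-p^{1/10}}$ and $e^{p^{1/10}}$.

\medskip\noindent\textbf{Step 5: removing the record, and implementation.}
Before truncation, each transition is Gaussian with covariance at least $\tau\Lambda^{-2}$ times the identity. The release is Gaussian too. Thus perturbing the entries of $b$, $\sigma$ and $\E_\nu g$ by a small enough power of $1/\Lambda$ changes the joint law of the trajectory and the release by at most $\Lambda^{-2}$ in total variation.

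Compare the chain started at $\vartheta=-C'\ln\Lambda$ with the chain on $X\setminus\{x^*\}$. Give the latter an unused coordinate that starts at $\vartheta$ and is driven only by $\xi'$. This coordinate stays below $\vartheta+1$ except with probability $e^{-\Omega(\Lambda^2)}$. In that region the coefficients of the two procedures differ by $\Lambda^{O(1)-C'}$, and each $R_k$ contains $x^*$ with probability $O(\Lambda^{-C'})$. For large $C'$, the two output laws are therefore within $O(\Lambda^{-2})$ in total variation. With Step 4, this proves the privacy claim in both directions.

Finally, each $\phi_S$ is a known multiple of a signed sum of $2^{|S|}$ expectations of $g$, and only $\Lambda^{O(r)}$ sets $S$ are used. So $\Lambda^{O(1)}$ calls to $g$ estimate all coefficients to the required accuracy, except with probability $\Lambda^{-2}$. The implemented procedure is within $O(\Lambda^{-2})$ of the ideal one in total variation, which preserves both claims.
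\end{proof}

\end{document}
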